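# Log-Concave Limit Laws and Inference without Symmetry for Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The isotonic least squares estimator at a point converges in law to the slope at zero of the greatest convex minorant of a Brownian motion with a convex drift. A parabolic drift gives Chernoff's distribution, whose density is known to be log-concave. Mallick, Sarkar and Kuchibhotla showed that general convex drifts occur, and conjectured that the resulting laws are unimodal at zero. We prove that the density is log-concave for every convex drift. Zero is therefore a mode whenever the drift is even, but we show that it need not be a mode otherwise. The confidence interval that motivated the conjecture is valid regardless. The unimodal HulC attains its nominal level asymptotically, with a sharp constant, without any local symmetry or smoothness of the regression function.

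## 1. Introduction

Let $(X_i,Y_i)$, $1\le i\le n$, be independent with a common law $P_n$, and suppose that $f_{0,n}(x)=\mathbb E[Y_i\mid X_i=x]$ is non-decreasing. The isotonic least squares estimator (LSE) $\widehat f_n$ is any non-decreasing function minimizing $\sum_i(Y_i-f(X_i))^2$. Its limit laws at a point $x_0$ are those of

$$S_\Psi=\mathbf{slGCM}[B(t)+\Psi(t):t\in\mathbb R](0),\tag{1}$$

the left slope at zero of the greatest convex minorant of a two-sided Brownian motion $B$ plus a drift $\Psi$. Wright (1981) obtained the drifts $|t|^{\beta+1}$, $\beta>0$, whose slopes we denote by $\mathbb C_\beta$. Mallick, Sarkar and Kuchibhotla (2023) showed that general convex drifts arise in triangular arrays, which uniformly valid inference must take into account.

The shape of the law (1) is well understood for the parabola. In that case (1) is a multiple of the variable of Chernoff (1964), and Groeneboom (1989) expressed its density through Airy functions. From this formula, Balabdaoui and Wellner (2014) proved that the density is log-concave, and Zhang and Zhou (2026) proved that it is strongly log-concave. These arguments use the stationarity that is special to the parabola. There are also exact results for Brownian motion without drift (Groeneboom, 1983; Carolan and Dykstra, 2001). We know of no earlier proof even of the unimodality of $\mathbb C_\beta$ for $\beta\ne1$.

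The shape matters for inference because $\Psi$ is unknown. The intervals of Deng, Han and Zhang (2021) and Cattaneo, Jansson and Nagasawa (2024) assume a locally polynomial regression function. Those of Cai, Low and Xia (2013) adapt to every monotone function, in Gaussian models.

The HulC of Kuchibhotla, Balakrishnan and Wasserman (2024) estimates no nuisance parameter and reports the range of a few independent estimates. Mallick et al. (2023) proved it valid for even drifts. To remove that restriction, they conjectured in their Section 5 that $S_\Psi$ is unimodal at zero for every non-negative strongly convex $\Psi$ with $\Psi(0)=0$. This would justify the *unimodal HulC*, which widens the range by the factor of Lanke (1974).

**Main contributions.** Our main result, Theorem 2.1, is that $S_\Psi$ has a log-concave density for every convex drift. No symmetry, smoothness, strict convexity or self-similarity is needed. This establishes the conjectured unimodality in a stronger form. The conjectured location of the mode is correct for even drifts and false in general (Example 2.3).

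We then prove an inequality that locates zero within the law of $S_\Psi$ (Theorem 3.1). It yields the validity of the unimodal HulC, with exactly Lanke's constant (Theorem 3.3).

**Method of proof.** The slope equals $a$ when a line of slope $a$ touches the path from below on both sides of zero. This is not a convex condition on the path, so the theorem of Prékopa (1973) does not apply directly.

We instead study the joint density of the distances from this line to the two ends of the path. It solves a heat equation in each distance separately. Heat flow preserves log-concavity away from the boundary (compare Brascamp and Lieb, 1976). Two applications of a matrix maximum principle, in the manner of Hamilton (1982), therefore reduce the problem to the corner where both distances vanish. There it becomes an inequality for a one-dimensional marginal of a weighted Brownian excursion.

**Organization.** Section 2 states the main theorem, gives examples, and derives the theorem from three lemmas. Section 3 treats inference, and Section 4 lists open questions. The remaining proofs are in the appendices.

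## 2. Results for the Limiting Distributions

### 2.1. Log-concavity

Let $\mathcal C$ be the class of lower semicontinuous convex functions $\Psi:\mathbb R\to[0,\infty]$ that vanish at zero, are finite near zero, and are not identically zero. Write $F_\Psi$ for the distribution function of $S_\Psi$.

**Theorem 2.1.** *For every $\Psi\in\mathcal C$, the variable $S_\Psi$ has a log-concave density.*

If $\Psi$ is even, reversing time shows that $S_\Psi$ is symmetric, as observed by Mallick et al. (2023). This gives the following.

**Corollary 2.2.** *For every $\Psi\in\mathcal C$, the law of $S_\Psi$ is unimodal. If $\Psi$ is even, it is unimodal at zero.*

**Remark 2.3 (Scope).** Shifting time and subtracting a supporting line extends the theorem to the slope at any interior point of the domain of $\Psi$. The theorem also covers the other monotone estimators whose limits have the form (1), such as those in Cattaneo et al. (2024).

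### 2.2. Applications of Theorem 2.1

Below, $\phi_t$ is the $N(0,t)$ density and $\overline\Phi$ is the standard normal tail function.

**Example 2.1 (Wright's laws).** Each $\mathbb C_\beta$, $\beta>0$, is log-concave with mode zero. The case $\beta=1$ gives a proof of the theorem of Balabdaoui and Wellner (2014) without Airy functions. The limit at a point where the regression function has different positive left and right derivatives is also log-concave.

**Example 2.2 (Jumps).** Let $\Psi(t)=\max(a_-t,a_+t)$, where $a_-\le0\le a_+$ and $a_-<a_+$. For $a\in(a_-,a_+)$, the suprema of $at-B(t)-\Psi(t)$ over $t\le0$ and $t\ge0$ are independent exponential variables with rates $2(a-a_-)$ and $2(a_+-a)$. By Lemma A.1, $S_\Psi$ is uniform on $(a_-,a_+)$. Thus the log-density can be constant, and strict log-concavity fails in $\mathcal C$.

**Example 2.3 (The mode need not be zero).** Let $\Psi$ be zero on $[-3,1]$ and infinite elsewhere. Formulas (5) and (B.2) below give the density

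$$f_\Psi(a)=4\int_0^\infty\overline\Phi(m+a)\,\overline\Phi\Big(\frac{m-3a}{\sqrt3}\Big)\,dm .$$

Since $\int_0^\infty\phi_1(z)\overline\Phi(bz)\,dz=\arctan(1/b)/(2\pi)$ for $b>0$, we get $f_\Psi'(0)=4(3/12-1/6)=1/3$. Hence $F_\Psi$ is not concave on $(0,\infty)$.

The drifts $\Psi_j(t)=t^2/j+j\operatorname{dist}(t,[-3,1])^2$ are finite and strongly convex, and $F_{\Psi_j}\to F_\Psi$ by Lemma A.2. Concavity passes to limits, so $S_{\Psi_j}$ is not unimodal at zero for large $j$.

### 2.3. Proof of Theorem 2.1

Call $\Psi\in\mathcal C$ *regular* if it is finite exactly on a compact interval $[u_0,v_0]$, is $C^\infty$ there, and vanishes near zero. By Appendix A, every $S_\Psi$ is atomless and is a weak limit of slopes with regular drifts. Log-concave laws are closed under weak convergence (Saumard and Wellner, 2014, Proposition 3.6), and a non-degenerate one has a log-concave density. We may therefore assume that $\Psi$ is regular. Put $\psi=\Psi'$ and $V=\Psi''\ge0$.

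For $s<t$ and $x,y\ge0$, define

$$K_{s,t}(x,y)=\phi_{t-s}(y-x)\,\mathbb E\Big[e^{-\int_s^t bV}\,\mathbf 1\{b>0\text{ on }[s,t]\}\Big],$$

where $b$ is a Brownian bridge from $(s,x)$ to $(t,y)$. This is the Dirichlet fundamental solution of

$$\partial_tK=\tfrac12\partial_y^2K-yV(t)K,\qquad-\partial_sK=\tfrac12\partial_x^2K-xV(s)K.\tag{2}$$

An exponential factor turns these into heat equations with a smooth drift depending only on time. By standard parabolic theory, $K$ is smooth up to the boundary and its derivatives obey Gaussian bounds. This justifies the differentiations under integral signs and the integrations by parts below.

For an affine function $g$ of time, set

$$D_gK_{s,t}=\Big(g(s)\partial_x+g(t)\partial_y+g'\cdot(y-x)+\int_s^tgV\Big)K_{s,t}.\tag{3}$$

This is the effect of lowering the absorbing barrier in the direction $g$. Write $\mathbf 1$ and $\mathbf t$ for the constant and identity functions. For $u<c<v$, define

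$$Q^c_{u,v}(x,y)=\int_0^\infty\Big[D_{\mathbf 1}K_{u,c}(x,m)\,D_{\mathbf t}K_{c,v}(m,y)-D_{\mathbf t}K_{u,c}(x,m)\,D_{\mathbf 1}K_{c,v}(m,y)\Big]dm,\tag{4}$$

and write $Q_{u,v}=Q^0_{u,v}$.

**Lemma 2.4 (Density).** *For $u_0\le u<0<v\le v_0$, the function $Q_{u,v}$ is smooth and strictly positive on $[0,\infty)^2$. It satisfies (2), with $(s,t)=(u,v)$. The density of $S_\Psi$ is*

$$f_\Psi(a)=\iint_{[0,\infty)^2}Q_{u_0,v_0}(x,y)\exp\Big\{(\psi(v_0)-a)y-(\psi(u_0)-a)x-\frac12\int_{u_0}^{v_0}(\psi-a)^2\Big\}\,dx\,dy.\tag{5}$$

Now consider the $2\times2$ matrix

$$\mathcal H_{u,v}(x,y)=-\nabla^2_{x,y}\Big[\log Q_{u,v}(x,y)+\frac{(y-x)^2}{2(v-u)}\Big].$$

**Lemma 2.5 (Propagation).** *Fix $u\in[u_0,0)$ and $x\ge0$. If $\mathcal H_{u,v}(x,0)\succeq0$ for every $v\in(0,v_0]$, then $\mathcal H_{u,v}(x,y)\succeq0$ for all such $v$ and all $y\ge0$.*

**Lemma 2.6 (Corner).** *$\mathcal H_{u,v}(0,0)\succeq0$ whenever $u_0\le u<0<v\le v_0$.*

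The first two lemmas are proved in Appendix B, and the third in Appendix C.

Lemma 2.6, and Lemma 2.5 with $x=0$, give $\mathcal H_{u,v}(0,y)\succeq0$ for all $u,v,y$. Reversing time exchanges the two ends in (4). Applying Lemma 2.5 to the reversed drift gives $\mathcal H_{u,v}(x,y)\succeq0$ everywhere.

With $T=v_0-u_0$, the integrand of (5) equals

$$\Big[Q_{u_0,v_0}(x,y)\,e^{(y-x)^2/(2T)}\Big]\,e^{-(y-x+aT)^2/(2T)}$$

times the exponential of an affine function of $(a,x,y)$. It is therefore jointly log-concave. By Prékopa's theorem, a marginal of a log-concave function is log-concave. This proves Theorem 2.1. ∎

## 3. Inference for Isotonic Regression

### 3.1. The Position of Zero in the Limiting Distribution

Lanke's bound requires the target to be a mode, which can fail by Example 2.3. The following weaker property always holds.

**Theorem 3.1.** *For every $\Psi\in\mathcal C$, both $\mathbb P(S_\Psi\le a)/a$ and $\mathbb P(S_\Psi\ge-a)/a$ are non-increasing in $a>0$.*

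For numbers $s_1,\dots,s_J$ with range $R=\max_js_j-\min_js_j$, put

$$I_\gamma(s_1,\dots,s_J)=\big[\min_js_j-\gamma R,\ \max_js_j+\gamma R\big].$$

**Corollary 3.2.** *Let $S_1,\dots,S_J$ be independent copies of $S_\Psi$, where $\Psi\in\mathcal C$ and $J\ge2$. For $0<\gamma\le1$,*

$$\mathbb P\big(0\notin I_\gamma(S_1,\dots,S_J)\big)\le(1+\gamma)^{-(J-1)},$$

*with equality for $\Psi(t)=a_+\max(t,0)$, $a_+>0$.*

### 3.2. Uniform Validity of the Unimodal HulC

Fix $\alpha\in(0,1)$ and an integer $J\ge\log_2(2/\alpha)$, and set $\gamma=\alpha^{-1/(J-1)}-1\le1$. Compute the LSE at $x_0$ on each of $J$ disjoint batches of size $\lfloor n/J\rfloor$. Let $\widehat{\mathrm{CI}}_{n,\alpha}$ be the interval $I_\gamma$ formed from these estimates. For $\alpha=0.05$, one may take $J=6$ and $\gamma\approx0.82$.

Let $H_n$ be the distribution function of $X$. Put $\xi=Y-f_{0,n}(X)$, $\sigma_n^2(x)=\mathbb E[\xi^2\mid X=x]$ and $U=H_n(X)-H_n(x_0)$. For $h\in[-H_n(x_0),1-H_n(x_0)]$, define

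$$G_n(h)=\mathbb E\big[|f_{0,n}(X)-f_{0,n}(x_0)|\,\mathbf 1\{U\text{ lies between }0\text{ and }h\}\big],$$

and set $G_n(h)=\infty$ otherwise. The scale at which bias and noise balance is

$$h_n=\sup\big\{h>0:\max(G_n(h),G_n(-h))\le\sqrt{h/n}\big\}.$$

We make three assumptions.

* **(A1)** $H_n$ is continuous, $0<H_n(x_0)<1$, and $\sup_{n,x}\mathbb E[\xi^2\mathbf 1\{|\xi|>C\}\mid X=x]\to0$ as $C\to\infty$.
* **(A2)** $nh_n\to\infty$.
* **(A3)** $\liminf_n\sigma_n^2(x_0)>0$. For every $C$, $\sigma_n^2(x)-\sigma_n^2(x_0)\to0$ uniformly over $|H_n(x)-H_n(x_0)|\le Ch_n$.

**Theorem 3.3.** *Under (A1)–(A3),*

$$\limsup_{n\to\infty}\mathbb P_{P_n}\big(f_{0,n}(x_0)\notin\widehat{\mathrm{CI}}_{n,\alpha}\big)\le\alpha,\qquad\mathrm{Width}(\widehat{\mathrm{CI}}_{n,\alpha})=O_p\big((nh_n)^{-1/2}\big).$$

The proofs for this section are in Appendix D. They also show that $(nh_n)^{-1/2}$ is the exact order of the error of the full-sample LSE.

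**Remark 3.4 (On the assumptions).** Since $P_n$ may vary with $n$, coverage is uniform over any class in which every sequence satisfies (A1)–(A3).

Assumption (A2) holds if $H_n(x_0)$ stays away from $0$ and $1$ and the regression functions are equicontinuous at $x_0$ on the scale of $H_n$. The modulus of continuity is arbitrary and need not be known.

Assumption (A3) holds for homoscedastic errors with variance bounded away from zero. It also holds for equicontinuous variance functions bounded away from zero, provided $h_n\to0$.

**Example 3.1 (Sharpness).** Let $X$ be uniform on $(-1/2,1/2)$, let $x_0=0$, and let $\xi$ be standard normal and independent of $X$. Take $f_0(x)=1/\log(1/x)$ for $x>0$, and $f_0(x)=0$ otherwise. Then $nh_n\asymp\log^2n$, and the limiting drift is a positive multiple of $\max(t,0)$. By Example 2.2, the coverage of the ordinary HulC tends to zero. By Corollary 3.2, the coverage of $\widehat{\mathrm{CI}}_{n,\alpha}$ tends to exactly $1-\alpha$.

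## 4. Discussion

Log-concavity of the slope is a consequence of convexity of the drift alone. The same is true of the validity of the unimodal HulC, although the mode can differ from the target.

Three questions remain open. The first is whether every strongly convex drift gives a strongly log-concave law, which would extend Zhang and Zhou (2026). The second is whether each coordinate of the isotonic LSE is log-concave in finite samples, for a fixed design and Gaussian errors. The third is how much the interval can be shortened by using log-concavity together with Theorem 3.1.

## References

Balabdaoui, F. and Wellner, J. A. (2014). Chernoff's density is log-concave. *Bernoulli* 20, 231–244.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22, 366–389.

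Cai, T. T., Low, M. G. and Xia, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* 41, 722–750.

Carolan, C. and Dykstra, R. (2001). Marginal densities of the least concave majorant of Brownian motion. *Ann. Statist.* 29, 1732–1750.

Cattaneo, M. D., Jansson, M. and Nagasawa, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. *Ann. Statist.* 52, 1509–1533.

Chernoff, H. (1964). Estimation of the mode. *Ann. Inst. Statist. Math.* 16, 31–41.

Deng, H., Han, Q. and Zhang, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Ann. Statist.* 49, 2021–2052.

Groeneboom, P. (1983). The concave majorant of Brownian motion. *Ann. Probab.* 11, 1016–1027.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probab. Theory Related Fields* 81, 79–109.

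Hamilton, R. S. (1982). Three-manifolds with positive Ricci curvature. *J. Differential Geom.* 17, 255–306.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18, 191–219.

Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* 86, 586–622.

Lanke, J. (1974). Interval estimation of a median. *Scand. J. Statist.* 1, 28–32.

Mallick, S., Sarkar, S. and Kuchibhotla, A. K. (2023). Generalized asymptotic limit theory and inference for isotonic regression. arXiv:2310.20058.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34, 335–343.

Saumard, A. and Wellner, J. A. (2014). Log-concavity and strong log-concavity: a review. *Stat. Surv.* 8, 45–114.

Wright, F. T. (1981). The asymptotic behavior of monotone regression estimates. *Ann. Statist.* 9, 443–448.

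Zhang, X. and Zhou, Q. (2026). Chernoff's density is strongly log-concave. arXiv:2607.18619.

# Appendices

## Appendix A. Switching and Approximation

The two lemmas in this appendix adapt standard arguments to the class $\mathcal C$. For $\Psi\in\mathcal C$, let $a_\pm=\lim_{t\to\pm\infty}\Psi(t)/t$, so that $a_-<a_+$. Put

$$M_\pm(a)=\sup_{\pm t\ge0}\{at-B(t)-\Psi(t)\}.$$

**Lemma A.1.** *Almost surely, $S_\Psi$ is the unique root of $M_+=M_-$ in $(a_-,a_+)$. It has no atoms, and $F_\Psi(a)=\mathbb P(M_-(a)\le M_+(a))$ on this interval.*

*Proof.* On $(a_-,a_+)$ both suprema are finite, positive and attained. Hence $M_+-M_-$ is continuous and strictly increasing.

As $a\uparrow a_+$, we have $M_+(a)\to\infty$. This is immediate if $a_+=\infty$, and follows from $\Psi(t)\le a_+t$ otherwise. Likewise $M_-(a)\to\infty$ as $a\downarrow a_-$, so a unique root exists. At the root, one line supports $B+\Psi$ on both sides of zero, and its slope is $S_\Psi$.

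On $\{S_\Psi=a\}$, the process $B(t)+\Psi(t)-at$ has two minimizers. A continuous Gaussian process on an interval, with non-degenerate increments, almost surely has at most one (Kim and Pollard, 1990, Lemma 2.6). ∎

**Lemma A.2.** *Let $\Psi\in\mathcal C$. Let $\Psi_n$ be non-negative convex functions, possibly random, that vanish at zero. Suppose that $\Psi_n(t)\to\Psi(t)$ in probability in $[0,\infty]$, except possibly at the endpoints of the domain of $\Psi$. Suppose that continuous processes $B_n$ converge weakly to $B$, locally uniformly, and that*

$$\lim_{T\to\infty}\limsup_n\mathbb P\Big(\sup_{|t|\ge T}|B_n(t)/t|>\varepsilon\Big)=0\quad\text{for all }\varepsilon>0.\tag{A.1}$$

*Define $M_{n,\pm}$ from $B_n+\Psi_n$. For $a\ne a_\pm$, the probabilities of $\{M_{n,-}(a)<M_{n,+}(a)\}$ and $\{M_{n,-}(a)\le M_{n,+}(a)\}$ both tend to $F_\Psi(a)$.*

*Proof.* By convexity, $\Psi_n\to\Psi$ uniformly on compact subsets of the interior of the domain. Each $\Psi_n$ is monotone on both half-lines, which controls the neighborhoods of the endpoints. Hence the suprema restricted to $|t|\le T$ converge jointly in law for all large $T$.

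If $a<a_+$, choose $t_1,\varepsilon>0$ with $\Psi(t_1)>(a+2\varepsilon)t_1$ and $t_1$ not an endpoint. With probability tending to one, $\Psi_n(t)\ge(a+2\varepsilon)t$ for all $t\ge t_1$. By (A.1), restricting $M_{n,+}(a)$ to $t\le T$ then changes it with arbitrarily small probability. If $a>a_+$, then $M_{n,+}(a)\to\infty$ in probability.

The left side is treated in the same way. At least one of the two limits is finite, and they are almost surely unequal by Lemma A.1. ∎

To approximate $\Psi$ by regular drifts, restrict it to compact intervals exhausting the interior of its domain. Replace its derivative by zero on $[-2/n,2/n]$, which preserves monotonicity. Then mollify the derivative at a sufficiently small scale and integrate from zero. Lemma A.2 applies with $B_n=B$.

## Appendix B. Proofs of Lemmas 2.4 and 2.5

### B.1. Proof of Lemma 2.4

A direct computation shows that $D_g$ commutes with both equations in (2). Hence $Q_{u,v}$ is smooth and satisfies them.

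*Positivity.* Write the bridge as $b=l+b^0$, where $l$ is the affine function joining its endpoints. Then

$$K=\phi_{t-s}(y-x)\,e^{-\int lV}\,\mathbb E\big[e^{-\int b^0V}\mathbf 1\{b^0>-l\}\big].$$

The operator $D_g$ replaces the last factor by its derivative in the direction $l\mapsto l+\varepsilon g$. Thus $D_gK_{s,t}\ge0$ if $g\ge0$ on $[s,t]$, and so $Q_{u,v}\ge0$.

At $y=0$,

$$Q_{u,v}(x,0)=\int_0^\infty D_{v-\mathbf t}K_{u,0}(x,m)\,\partial_yK_{0,v}(m,0)\,dm.$$

By Hopf's lemma, the second factor is positive for $m>0$. The first is positive near $m=0$ if $x>0$, and for all $m>0$ if $x=0$. Hence $Q_{u,v}(x,0)>0$, and the strong maximum principle gives positivity for $y>0$.

*The density.* Let $F_\pm(a,m)=\mathbb P(M_\pm(a)<m)$. Lemma A.1 gives $F_\Psi=\int F_-\,\partial_mF_+\,dm$. Differentiating and integrating by parts,

$$f_\Psi=\int_0^\infty\big(\partial_aF_-\,\partial_mF_+-\partial_mF_-\,\partial_aF_+\big)\,dm.\tag{B.1}$$

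By Girsanov's formula,

$$F_+=\int_0^\infty K_{0,v_0}(m,y)\,e^{(\psi(v_0)-a)y+am-\frac12\int_0^{v_0}(\psi-a)^2}dy,$$

$$F_-=\int_0^\infty K_{u_0,0}(x,m)\,e^{-(\psi(u_0)-a)x-am-\frac12\int_{u_0}^0(\psi-a)^2}dx.$$

In both integrals, integration by parts shows that $\partial_m$ replaces $K$ by $D_{\mathbf 1}K$, and that $-\partial_a$ replaces $K$ by $D_{\mathbf t}K$. Substitution in (B.1) gives (5). ∎

### B.2. Proof of Lemma 2.5

Let $\mu(v,y)$ be the least eigenvalue of $\mathcal H=\mathcal H_{u,v}(x,y)$. We first control $\mu$ as $v\downarrow0$ and as $y\to\infty$, and then apply the maximum principle.

*Small times.* Choose $\delta>0$ with $V=0$ on $[0,\delta]$. For $v\le\delta$, the reflection principle gives

$$D_{\mathbf 1}K_{0,v}=-2\phi_v'(m+y),\qquad D_{\mathbf t}K_{0,v}=2m\,\phi_v(m+y).$$

Hence $Q_{u,v}(x,y)$ equals

$$q_0(v,x,y)=\int_0^\infty\phi_v(y+m)\,\Gamma(m,x)\,dm,\qquad\Gamma=2\big(mD_{\mathbf 1}K_{u,0}-\partial_mD_{\mathbf t}K_{u,0}\big).\tag{B.2}$$

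If $V\equiv0$, then $\Gamma=4\phi_{|u|}(x+m)$. In general $\Gamma$ has bounded derivatives, locally uniformly in $x$. Also $\Gamma(0,x)>0$ by Lemma C.1(ii), applied to the interval $[u,0]$. Put $k_0=-\partial_x^2\log\Gamma(0,x)$.

Let $\eta=y/\sqrt v\ge0$. Then

$$q_0=\overline\Phi(\eta)\,\mathbb E\,\Gamma(\sqrt v\,W,x),$$

where $W>0$ has density proportional to $e^{-w^2/2-\eta w}$. The difference $\mathbb E\,\Gamma(\sqrt vW,x)-\Gamma(0,x)$ is $O(\epsilon)$, where $\epsilon=\sqrt v/(1+\eta)$. So are its first two derivatives in $(x,\eta)$. Therefore, as $\epsilon\to0$,

$$-\nabla^2\log q_0=\begin{pmatrix}k_0+O(\epsilon)&O(\epsilon/\sqrt v)\\O(\epsilon/\sqrt v)&\{-(\log\overline\Phi)''(\eta)+O(\epsilon)\}/v\end{pmatrix}.\tag{B.3}$$

The function $-(\log\overline\Phi)''$ is positive and tends to $1$ at infinity. It follows that $\mu(v,y)\to k_0-1/|u|$ as $v\downarrow0$, uniformly in $y\ge0$. The hypothesis at $y=0$ gives $k_0\ge1/|u|$.

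*Large $y$.* Define $q_0$ by (B.2) for all $v>0$ and all real $y$. The function

$$\widehat q=\exp\Big\{-\psi(v)y+\tfrac12\int_0^v\psi^2\Big\}\,q_0\big(v,x,y-\Psi(v)\big)$$

solves the first equation of (2) on the whole line.

The difference $Q_{u,v}-\widehat q$ solves it on the half-line, vanishes for $v\le\delta$, and has smooth boundary values. For $v\ge\delta$, this difference and its derivatives are therefore $O(e^{-y^2/(2v-\delta)})$. They are negligible relative to $\widehat q$, which is at least $e^{-y^2/(2v)-Cy}$ for large $y$.

By (B.3), uniformly for $v$ bounded away from zero,

$$\xi^\top\mathcal H\xi\longrightarrow k_0\xi_1^2+\frac{\xi_2^2}v-\frac{(\xi_2-\xi_1)^2}{v+|u|}\qquad(y\to\infty).$$

The limit is non-negative by $k_0\ge1/|u|$ and the Cauchy–Schwarz inequality.

*Maximum principle.* Put $L=\log Q_{u,v}+(y-x)^2/(2(v-u))$ and $b=(y-x)/(v-u)$. Then

$$L_v=\tfrac12L_{yy}+\tfrac12L_y^2-bL_y-yV-\frac1{2(v-u)}.$$

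For a fixed unit vector $\xi$, differentiating twice shows that $h=\xi^\top\mathcal H\xi$ satisfies

$$h_v=\tfrac12h_{yy}+(L_y-b)h_y-(\mathcal H\xi)_2^2-\frac{2(\xi_2-\xi_1)}{v-u}(\mathcal H\xi)_2.\tag{B.4}$$

Suppose that $\mu$ is negative somewhere. The two limits above show that $\mu\ge-C_0$ for some $C_0$. Take $C>C_0+4/|u|$. By those limits and the hypothesis, $e^{-Cv}\mu$ attains a negative minimum at a point with $v>0$ and $y>0$.

Let $\xi$ be a corresponding eigenvector. At this point $h=\mu$, $h_y=0$, $h_{yy}\ge0$ and $h_v\le-C|\mu|$. But (B.4) gives

$$h_v\ge-\mu^2-4|\mu|/|u|>-C|\mu|,$$

a contradiction. ∎

## Appendix C. Proof of Lemma 2.6

We compute the Hessian at the corner for every cut point $c$ in (4), and then examine the worst $c$. Two auxiliary lemmas are needed.

### C.1. The First-Passage Kernel

For $c<v$, put

$$k(c,m)=\partial_yK_{c,v}(m,0),\qquad\tau=v-c,$$

$$\ell=\int_c^v(v-t)V(t)\,dt,\qquad d=\int_c^v(t-c)V(t)\,dt,\qquad G=\tau\partial_m+m+\ell.$$

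When $V=0$, the kernel $k$ equals $k^0=2m\phi_\tau(m)/\tau$.

**Lemma C.1.** *For $m>0$:*

(i) *$k/k^0$ is log-concave and non-increasing in $m$;*

(ii) *$mGk\ge\tau k$;*

(iii) *$(m-d)Gk\le\tau k$;*

(iv) *$2\tau^2\partial_vk\le\{(m-d)^2-3\tau\}k$.*

*Proof.* A Brownian bridge conditioned to stay positive is a three-dimensional Bessel bridge. Thus $k=k^0E$, where

$$E=\mathbb E\exp\Big\{-\tau\int_0^1\big|(1-s)\mathbf m+\sqrt\tau\,\mathbf b_s\big|\,V(c+\tau s)\,ds\Big\}.\tag{C.1}$$

Here $\mathbf b$ is a standard bridge in $\mathbb R^3$ and $|\mathbf m|=m$. This function of $\mathbf m$ is rotation invariant, and it is log-concave by Prékopa's theorem. This proves (i).

Let $\mathcal L=\partial_c+\frac12\partial_m^2-mV(c)$, which annihilates $k$ and $\partial_vk$ and commutes with $G$. Define

$$W_1=G^2k,\qquad W_2=k-\frac{m-d}\tau\,Gk,\qquad W_3=\frac{(m-d)^2-3\tau}{\tau^2}\,k-2\partial_vk.$$

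Using $\partial_cd=-(\ell+d)/\tau$, we obtain

$$\mathcal LW_1=0,\qquad\mathcal LW_2=-W_1/\tau^2,\qquad\mathcal LW_3=-2W_2/\tau^2.$$

At $m=0$ we have $k=k_{mm}=0$. The three boundary values are therefore $2\tau\ell k_m$, $dk_m$ and $0$, all non-negative.

As $\tau\to0$, we have $\ell,d=O(\tau^2)$. Formula (C.1) gives $E_m=O(\tau)$, $E_{mm}=O(\sqrt\tau)$ and $E_v=O(m+\sqrt\tau)$. Consequently

$$|W_i|\le Ck^0\,(\tau^2/m+m+\sqrt\tau),\qquad\text{so}\qquad\int_0^\infty m|W_i|\,dm\to0.$$

If $\mathcal LW_i\le0$, the Feynman–Kac formula gives

$$W_i(c,m)\ge\int_0^\infty K_{c,t}(m,y)\,W_i(t,y)\,dy\qquad(c<t<v).$$

Since $K_{c,t}(m,y)\le Cy$ as $t\uparrow v$, the right side tends to zero. Applying this successively shows that $W_1,W_2,W_3\ge0$, which proves (iii) and (iv).

Finally, $W_1\ge0$ says that $k\,e^{(m^2/2+\ell m)/\tau}$ is convex in $m$. This function vanishes at zero, which gives (ii). At $m=0$ we also have $Gk=\tau k_m>0$. ∎

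### C.2. A One-Dimensional Inequality

**Lemma C.2.** *Let $w>0$ be a random variable with a smooth density $\pi$ such that*

$$\pi'/\pi=Z_++Z_--w-\Lambda,\qquad Z_\pm=1/w+\zeta_\pm(w).$$

*Suppose that $\zeta_\pm$ are non-negative and non-increasing, that $\zeta_++\zeta_-\le\Lambda$, and that $(w-d_\pm)Z_\pm\le1$ for constants $d_\pm$. Put*

$$p=\mathbb EZ_+,\qquad q=\mathbb EZ_-,\qquad z_\pm=\mathbb Ew-d_\pm.$$

*Then no $r>0$ satisfies all three of*

$$rpq>(q-z_-)^2+3-\mathbb E(w-d_-)^2,\tag{C.2}$$

$$pq/r>(p-z_+)^2+3-\mathbb E(w-d_+)^2,\tag{C.3}$$

$$r^2z_+-z_-=(1+r)(rp-q).\tag{C.4}$$

*Proof.* We repeatedly use the fact that two non-increasing functions of $w$ are non-negatively correlated.

**Step 1: Moments.** Since $\pi(w)\asymp w^2$ near zero, integration by parts gives

$$\mathbb E\big[\varphi'+\varphi\,(Z_++Z_--w-\Lambda)\big]=0\quad\text{for }\varphi=1,\ w,\ 1/w.\tag{C.5}$$

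Put $\kappa_\pm=-\operatorname{Cov}(w,Z_\pm)$. The first two choices of $\varphi$ yield

$$p+q=\mathbb Ew+\Lambda,\qquad\mathbb Ew^2\le3,\qquad\kappa_++\kappa_-=1-\operatorname{Var}w.\tag{C.6}$$

Let $\eta=\mathbb E[1/w]$, so that $\eta\le p$. The function $\pi/w^2$ is non-increasing, so $w$ has the law of $R\,U_0^{1/3}$, with $U_0$ uniform and independent of $R$. Therefore

$$\kappa_\pm\ge\eta\,\mathbb Ew-1=\tfrac98\,\mathbb E[R]\,\mathbb E[1/R]-1\ge\tfrac18.\tag{C.7}$$

The third choice in (C.5) gives

$$\mathbb E[Z_+/w]+\mathbb E[\zeta_-/w]=1+\Lambda\eta\le\eta(p+q).$$

Since $\mathbb E[\zeta_-/w]\ge\eta(q-\eta)$, we get $\mathbb E[Z_+/w]\le\eta(p+\eta)$, and hence $\mathbb E[\zeta_+/w]\le\eta p$. Also,

$$\mathbb E\zeta_+^2\le\mathbb E[\zeta_+(\Lambda-\zeta_-)]\le(p-\eta)(\Lambda-q+\eta)\le p^2-\eta^2.$$

It follows that

$$\mathbb E[Z_+\zeta_+]\le p^2+\eta p-\eta^2\le\tfrac54p^2,\qquad\mathbb EZ_+^2\le p^2+2\eta p\le3p^2.\tag{C.8}$$

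Finally, put $\delta_\pm=1-(w-d_\pm)Z_\pm\ge0$, $\sigma_\pm=\mathbb E\delta_\pm$ and $\sigma=\sigma_++\sigma_-$. Then

$$pz_+=1+\kappa_+-\sigma_+,\qquad qz_-=1+\kappa_--\sigma_-.\tag{C.9}$$

**Step 2: Consequences of (C.2)–(C.4).** Suppose that these three conditions hold. They are unchanged if we exchange $+$ and $-$ and replace $r$ by $1/r$. So assume $r\ge1$.

Let $\Upsilon=pz_+-qz_-$. By (C.6) and (C.9), the right sides of (C.2) and (C.3) equal $q^2+\Upsilon+\sigma$ and $p^2-\Upsilon+\sigma$. Adding the two inequalities gives

$$(rq-p)(p-q/r)>2\sigma.$$

Because $r\ge1$, both factors are positive. Define

$$t=q/p,\qquad\omega=rt,\qquad\Delta=p(p-q/r),\qquad\theta=\sigma/\Delta,$$

$$s=\Upsilon-\Delta,\qquad A=qz_-+s.$$

Then $1/r<t<r$ and $\omega-1>2\theta$. By (C.3), $s>\sigma$.

By (C.6), (C.7) and (C.9), we have $A\ge1+\kappa_-$ and $A+\Delta=pz_+\le2-\kappa_-$. Hence

$$A\ge\tfrac98,\qquad0<\Delta\le\tfrac34.\tag{C.10}$$

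Multiplying (C.4) by $q$ and rearranging gives

$$\omega\Delta=A(r\omega-1)+s.\tag{C.11}$$

Set $D=q(d_--d_+)$ and $g=D+1-t$. Since $D=t\Delta+s+(t-1)A$, equation (C.11) gives

$$D=(1+1/r)\{A(\omega-1)+s\}>0,\qquad g=t\Delta+s+(t-1)(A-1).\tag{C.12}$$

In particular $g>0$. For $t\ge1$ this follows from the second formula, and for $t<1$ from $g>D$.

**Step 3: An upper bound for $g$.** Pointwise,

$$Z_+-Z_-+(d_--d_+)Z_+Z_-=Z_+\delta_--Z_-\delta_+\le Z_+\delta_-,\qquad Z_+-Z_-\le\zeta_+.$$

Fix $L>0$ and let $\chi=\min(1,L/Z_+)$, so that $1-\chi\le Z_+/(4L)$. Combine the two inequalities with weights $\chi$ and $1-\chi$:

$$Z_+-Z_-+(d_--d_+)\min(Z_+,L)\,Z_-\le L\delta_-+\frac{Z_+\zeta_+}{4L}.$$

By non-negative correlation,

$$\mathbb E[\min(Z_+,L)Z_-]\ge q\,\big(p-\mathbb EZ_+^2/(4L)\big).$$

Taking expectations and using (C.8), we obtain $pg\le L\sigma+p^2(\frac54+3D)/(4L)$. Optimizing over $L$ gives $g^2\le\sigma(\frac54+3D)$. Thus $\sigma>0$, and

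$$g(g-3\sigma)\le\sigma\big(3t-\tfrac74\big).\tag{C.13}$$

**Step 4: Contradiction.** Suppose first that $t\ge1$. Since $r>t$, we have $r\omega\ge\omega^{3/2}\ge1+\frac32(\omega-1)$. Then (C.11) gives

$$\Delta-\sigma\ge(\tfrac32A-\Delta)(\omega-1)\ge(3A-2\Delta)\theta.$$

Hence $\Delta(1+\theta)=\Delta+\sigma\ge3A\theta\ge\frac{27}8\theta$, and (C.10) gives $\theta\le\frac27$.

By (C.12), $g\ge t\Delta+\sigma$. So $g\ge\frac{27}8\theta$ and $g-3\sigma\ge\Delta(t-\frac47)$. Therefore

$$g(g-3\sigma)\ge\tfrac{27}8\,\sigma\big(t-\tfrac47\big)>\sigma\big(3t-\tfrac74\big),$$

which contradicts (C.13).

Suppose next that $t<1$. By (C.11), $\Delta\ge A(r-1)$. So $r\le\frac53$ and $t>\frac35$.

Since $rt>1$, we also have $t\Delta\ge A(1-t)$. The second formula in (C.12) then gives $g\ge t\Delta/A$. The first formula gives $g>D\ge\frac85(2A\theta+\sigma)$, and so

$$g-3\sigma\ge\theta\big(\tfrac{16}5A-\tfrac75\Delta\big)\ge\tfrac{34}{15}A\theta.$$

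Hence $g(g-3\sigma)\ge\frac{34}{25}\sigma>\frac54\sigma$, which again contradicts (C.13). ∎

### C.3. Completion of the Proof

We prove that $\mathcal H(0,0)\succeq0$ with $Q^c_{u,v}$ in place of $Q_{u,v}$, for every $c\in(u,v)$. By translation and Brownian scaling, take $u=0$ and $v=1$.

*Notation.* Put

$$k_-(m)=\partial_xK_{u,c}(0,m),\qquad k_+(m)=\partial_yK_{c,v}(m,0).$$

Lemma C.1 applies to $k_+$ and, after time reversal, to $k_-$. The corresponding operators are

$$G_+=(1-c)\partial_m+m+\ell_+,\qquad\ell_+=\int_c^1(1-t)V,$$

$$G_-=c\,\partial_m+m+\ell_-,\qquad\ell_-=\int_0^ctV.$$

Write $\langle\cdot,\cdot\rangle$ for the inner product on $(0,\infty)$, and $G_\pm^*$ for the formal adjoints. Define

$$N=\langle k_-,k_+\rangle,\qquad\mathsf p(c)=\frac{\langle k_-,G_+k_+\rangle}N,\qquad\mathsf q(c)=\frac{\langle G_-k_-,k_+\rangle}N.$$

By the semigroup property, $N=\partial_x\partial_yK_{u,v}(0,0)$. Thus the following quantities do not depend on $c$:

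$$\lambda_1=\int_0^1(1-t)V,\quad\lambda_2=\int_0^1tV,\quad\beta_1=2\partial_u\log N-3,\quad\beta_2=-2\partial_v\log N-3.$$

Equation (2) gives

$$\partial_yK_{0,1}(x,0)=Nxe^{-x^2/2}\{1-\beta_1x^2/6+O(x^3)\}.$$

So $\beta_1\ge0$ by Lemma C.1(i). Similarly $\beta_2\ge0$.

*The Hessian.* Expression (4) is unchanged if the pair $(\mathbf 1,\mathbf t)$ is replaced by $(\mathbf 1-\mathbf t,\mathbf t)$. By (2),

$$K_{c,v}=yk_++\tfrac13y^3\partial_vk_++O(y^4),\qquad K_{u,c}=xk_--\tfrac13x^3\partial_uk_-+O(x^4).$$

Up to terms of third order, therefore,

$$\begin{aligned}
D_{\mathbf 1-\mathbf t}K_{u,c}&=k_-+x(\lambda_1-G_+^*)k_-+x^2(k_--\partial_uk_-),\\
D_{\mathbf t}K_{c,v}&=k_++y(\lambda_2-G_-^*)k_++y^2(k_++\partial_vk_+),\\
D_{\mathbf t}K_{u,c}&=xG_-k_--x^2k_-,\\
D_{\mathbf 1-\mathbf t}K_{c,v}&=yG_+k_+-y^2k_+.
\end{aligned}$$

Since $G_+G_-^*-G_-^*G_+=1$ and $k_\pm(0)=0$, to second order we have

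$$\begin{aligned}
Q^c/N={}&1+(\lambda_1-\mathsf p)x+(\lambda_2-\mathsf q)y-\frac{1+\beta_1}2x^2-\frac{1+\beta_2}2y^2\\
&+(1+\lambda_1\lambda_2-\lambda_1\mathsf q-\lambda_2\mathsf p)\,xy.
\end{aligned}$$

Taking logarithms and adding $(y-x)^2/2$ gives

$$\mathcal H(0,0)=\begin{pmatrix}\beta_1+(\lambda_1-\mathsf p)^2&\mathsf p\mathsf q\\\mathsf p\mathsf q&\beta_2+(\lambda_2-\mathsf q)^2\end{pmatrix}.\tag{C.14}$$

As functions of $(c,m)$, the kernels $k_-$ and $G_+k_+$ solve adjoint equations. So do $G_-k_-$ and $k_+$. Differentiating $\mathsf p$ and $\mathsf q$ in $c$ therefore leaves only boundary terms:

$$\mathsf p'=-(1-c)\nu,\qquad\mathsf q'=c\,\nu,\qquad\nu=\frac{\partial_mk_-(0)\,\partial_mk_+(0)}{2N}>0.\tag{C.15}$$

*Normalization.* Let $m$ have density $k_-k_+/N$, and put

$$\rho=\sqrt{\frac c{1-c}},\qquad w=\frac m{\sqrt{c(1-c)}},\qquad Z_+=\rho\,\frac{G_+k_+}{k_+},\qquad Z_-=\frac1\rho\,\frac{G_-k_-}{k_-},$$

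$$\Lambda=\rho\ell_++\frac{\ell_-}\rho,\qquad d_+=\frac{\int_c^1(t-c)V}{\sqrt{c(1-c)}},\qquad d_-=\frac{\int_0^c(c-t)V}{\sqrt{c(1-c)}}.$$

The density of $w$ has the form required in Lemma C.2. By Lemma C.1(i), the functions $\zeta_\pm$ are non-increasing, with $\zeta_+\le\rho\ell_+$ and $\zeta_-\le\ell_-/\rho$. By (ii) they are non-negative, and (iii) gives $(w-d_\pm)Z_\pm\le1$.

We have $p=\rho\mathsf p$, $q=\mathsf q/\rho$, $\rho\lambda_1=\Lambda+d_-$ and $\lambda_2/\rho=\Lambda+d_+$. So (C.6) gives

$$\rho(\lambda_1-\mathsf p)=q-z_-,\qquad(\lambda_2-\mathsf q)/\rho=p-z_+.\tag{C.16}$$

Integrating Lemma C.1(iv) for each kernel against the other kernel gives

$$\rho^2\beta_1\ge3-\mathbb E(w-d_-)^2,\qquad\beta_2/\rho^2\ge3-\mathbb E(w-d_+)^2.\tag{C.17}$$

*The worst cut point.* Fix $\varepsilon>0$. Let $H_1,H_2$ be the diagonal entries of (C.14), each increased by $\varepsilon$. It suffices to show that

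$$\Theta(c)=\sqrt{H_1H_2}-\mathsf p\mathsf q\ge0\qquad(0<c<1).$$

By (C.6), both $p$ and $q$ lie between $1/\sqrt3$ and $\sqrt3+\int_0^1V$. Hence $\mathsf p\mathsf q=pq$ is bounded, while $\mathsf p\to\infty$ as $c\to0$ and $\mathsf q\to\infty$ as $c\to1$. So $\Theta\to\infty$ at both ends.

If $\Theta$ takes a negative value, it therefore has a negative minimum at an interior point $c$. At that point put $r=\rho^2\sqrt{H_1/H_2}$.

The inequality $\Theta<0$ gives $rpq>\rho^2H_1$ and $pq/r>H_2/\rho^2$. By (C.16) and (C.17), these imply (C.2) and (C.3).

By (C.15) and (C.16), the equation $\Theta'(c)=0$ reads

$$\frac{q-z_-}r-r(p-z_+)=p-q,$$

which is (C.4). This contradicts Lemma C.2. Letting $\varepsilon\downarrow0$ completes the proof. ∎

## Appendix D. Proofs for Section 3

### D.1. Proof of Theorem 3.1

The assertion passes to weak limits, and time reversal exchanges its two parts. It thus suffices to show that $af_\Psi(a)\le F_\Psi(a)$ for regular $\Psi$ and $a>0$. With $F_\pm$ as in Appendix B.1, we claim that

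$$a\,\partial_aF_-\le m\,\partial_mF_-,\qquad\partial_m^2F_-\le-2a\,\partial_mF_-,\qquad-\partial_aF_+\le2m(1-F_+).\tag{D.1}$$

For the first inequality, note that

$$F_-(a,m)=\mathbb P\big(m+B(t)+at+\Psi(-t)>0\text{ for all }t\ge0\big).$$

By Brownian scaling, $F_-(a/b,bm)$ is the same probability with $\Psi(-b^2t)/b$ in place of $\Psi(-t)$. For $b\ge1$ this drift is larger. Differentiate at $b=1$.

For the second, let $F_-^s$ be the probability obtained by replacing $\Psi(-t)$ by $\Psi(-s-t)-\Psi(-s)$. By convexity it is non-decreasing in $s$. The backward equation at $s=0$ reads

$$\partial_sF_-^s+\tfrac12\partial_m^2F_-+a\,\partial_mF_-=0,$$

which gives the inequality.

For the third, work on the event $\{M_+(a)\ge m\}$. Let $L\le v_0$ be the last time at which $m+B(t)+\Psi(t)-at\le0$. This is a stopping time for the reversed process. Given $L$ and the path from $L$ onward, the path of $B$ on $[0,L]$ is therefore a Brownian bridge.

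For $h>0$, convexity places $m+B(t)+\Psi(t)-(a-h)t$ below a bridge from $m$ to $hL$ on $[0,L]$. That bridge hits zero with probability $e^{-2mh}$. Hence

$$1-F_+(a-h,m)\ge e^{-2mh}\big(1-F_+(a,m)\big),$$

and we let $h\downarrow0$.

Now combine (B.1) and (D.1), and integrate by parts:

$$\begin{aligned}
af_\Psi(a)&\le\int_0^\infty m\,\partial_mF_-\,\big\{\partial_mF_++2a(1-F_+)\big\}\,dm\\
&=\int_0^\infty(1-F_+)\big\{\partial_mF_-+m(\partial_m^2F_-+2a\,\partial_mF_-)\big\}\,dm\\
&\le\int_0^\infty(1-F_+)\,\partial_mF_-\,dm=F_\Psi(a).\qquad∎
\end{aligned}$$

### D.2. Proof of Corollary 3.2

Put $F=F_\Psi$, $\pi_0=F(0)$ and $\theta=\gamma/(1+\gamma)\le1/2$. The interval lies to the right of zero exactly when $\min_jS_j>\theta\max_jS_j>0$.

By Theorem 3.1, $F(\theta y)\ge\max\{\pi_0,\theta F(y)\}$ for $y>0$. The probability of this event is therefore

$$J\int_0^\infty\{F(y)-F(\theta y)\}^{J-1}dF(y)\le R(\pi_0):=J\int_{\pi_0}^1\min\{s-\pi_0,(1-\theta)s\}^{J-1}ds.$$

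The probability of an error on the other side is at most $R(1-\pi_0)$. By symmetry of these bounds, assume $\pi_0\le1/2$. We always have $R(\pi_0)\le(1-\pi_0)^J$ and $R(1-\pi_0)\le\pi_0^J$.

If $\pi_0\ge\theta$, the total is at most $(1-\theta)^J+\theta^J\le(1-\theta)^{J-1}$.

If $\pi_0<\theta$, integration gives $R(\pi_0)=(1-\theta)^{J-1}-\pi_0^J\gamma^{1-J}$. Since $\gamma\le1$, the total is again at most $(1-\theta)^{J-1}$.

Finally, $1-\theta=1/(1+\gamma)$. Equality holds for the uniform law on $(0,a_+)$ from Example 2.2. ∎

### D.3. Proof of Theorem 3.3

It suffices to prove the conclusions along a further subsequence of any subsequence. So assume that $\sigma_n(x_0)\to\sigma_0\in(0,\infty)$. Put

$$n'=\lfloor n/J\rfloor,\qquad N_n=n'h_n,\qquad\Psi_n(t)=\frac{n'G_n(h_nt)}{\sigma_0\sqrt{N_n}}.$$

By (A2), $N_n\to\infty$.

*The limiting drift.* The functions $\Psi_n$ are convex and non-negative. By the definition of $h_n$, the values $\Psi_n(\pm1/2)$ are bounded, and $\max\{\Psi_n(2),\Psi_n(-2)\}$ is bounded away from zero. By Helly's selection theorem, along a further subsequence $\Psi_n\to\Psi\in\mathcal C$, except possibly at the endpoints of the domain.

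Within one batch, number the observations outward from $x_0$ on each side. Form the two-sided cumulative sum diagram of $Y-f_{0,n}(x_0)$. Divide its horizontal coordinate by $N_n$ and its vertical coordinate by $\sigma_0\sqrt{N_n}$, and interpolate linearly.

Write the result as $B_n+\widehat\Psi_n$, where $B_n$ collects the errors. The drift $\widehat\Psi_n$ is convex and non-negative. Beyond the data, set $\widehat\Psi_n=\infty$ and continue $B_n$ with independent $N(0,\sigma_0^2)$ errors.

*The noise.* Given the covariates, the errors are independent. On a bounded time interval, with probability tending to one, they come from points with $|U|=O(h_n)$. By (A1), (A3) and the Lindeberg functional central limit theorem, $B_n\Rightarrow B$. The Hájek–Rényi inequality bounds the probability in (A.1) by $C/(\varepsilon^2T)$.

*The empirical drift.* Let $t>0$ be interior to the domain of $\Psi$. The number of observations with $0<U\le h_nt$ is $N_nt(1+o_p(1))$. Their total contribution to the drift has mean $\Psi_n(t)$. Each term is at most $\Psi_n'(t+)/N_n=o(1)$, so the variance tends to zero. Monotonicity and the continuity of $\Psi$ at $t$ give $\widehat\Psi_n(t)\to\Psi(t)$ in probability.

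Now let $t$ lie beyond the right endpoint $t_*$ of the domain, and choose $t_*<t_1<t_2<t$. With probability tending to one, fewer than $N_nt_2$ observations have $0<U\le h_nt_1$. Each later observation contributes at least $\Psi_n(t_1)/(N_nt_1)$, and $\widehat\Psi_n$ is infinite after the last observation. Hence $\widehat\Psi_n(t)\to\infty$. Negative $t$ is treated in the same way.

*Conclusion.* The scaled error $\sqrt{N_n}\,(\widehat f_{n'}(x_0)-f_{0,n}(x_0))/\sigma_0$ lies between the two one-sided slopes at zero of the greatest convex minorant of $B_n+\widehat\Psi_n$. Both slopes are below $a$ if $M_{n,-}(a)<M_{n,+}(a)$, and both exceed $a$ if $M_{n,-}(a)>M_{n,+}(a)$.

By Lemma A.2, the $J$ scaled errors converge jointly to independent copies of $S_\Psi$. This gives the width bound. The limits have densities, so the miscoverage probability converges to the probability in Corollary 3.2. That probability is at most $(1+\gamma)^{-(J-1)}=\alpha$.

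The same argument with $n'=n$ gives non-degenerate subsequential limits for the full-sample LSE at the rate $(nh_n)^{1/2}$. ∎
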